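# Testing Regression Discrepancy in Sparse High-Dimensional Models at Every Tolerance, Including Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Huang, Tan and Zhu (2026) test whether two sparse regression models are correct and whether their squared $L_2$ distance $d$ is at most a tolerance $\Delta$. Their theory requires a fixed $\Delta>0$, a positive $d$, asymptotically linear coefficient estimators, and $s\log p=o(\sqrt n)$, where $s$ is the sparsity. We construct a randomized test for every bounded sequence of tolerances $\Delta\ge0$. It has asymptotic size $\alpha$ uniformly, and its statistic is asymptotically standard normal at every fixed null configuration, including $d=0$.

We assume comparable sample sizes, sub-Gaussian covariates, moment and curvature conditions, an initial estimator with the usual rate, and $s\log(p\vee n)\le n/\log^{14}n$. Let $w$ bound the number of weak nonzero coefficients. For analytic links and losses, the test, tuned with $s$ and $w$, detects any excess $d-\Delta$ of larger order than
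$$\sqrt{\Delta/n}+\sqrt s/n+w\log(p\vee n)/n .$$
This rate cannot be improved in Gaussian linear models with $p\ge n\vee w^3$ and $s\ge8$. The main tool is a studentized limit theorem that covers degenerate and nondegenerate discrepancies together, under covariate shift and misspecification.

## 1 Introduction

Two regression relationships are rarely identical, so it is natural to ask whether their distance $d$ exceeds a tolerance $\Delta$. The tolerance of interest is often small. It is zero when equality is tested. In transfer learning it is comparable to the estimation error in the target sample, so it shrinks as the sample grows. At such tolerances the first derivative of $d$ vanishes or nearly vanishes, and root-$n$ theory no longer describes the problem.

Peng, Huang, Tan and Zhu (2026), henceforth PHTZ, combine a tolerance test with model checks for two sparse generalized linear models. Their Theorems 2–4 give a standard normal limit at each fixed null configuration and power against alternatives $d=\Delta+h/\sqrt n$. These results rest on a limit theorem for the plug-in estimator of $d$. That theorem assumes a linear expansion of the penalized estimators, requires $s\log p=o(\sqrt n)$, and excludes $d=0$. (For that case PHTZ refer to separate work, which we have not seen.) The plug-in estimator itself is the obstacle. For least squares on true supports of total size $s$, with unit error variance, its bias is at least $s/n$.

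Debiasing removes the need for the expansion. In sparse linear models, a bounded quadratic functional of size $d$ can be estimated at rate $\sqrt{d/n}+s\log p/n$ (Guo et al., 2019; Cai and Guo, 2020). Guo et al. (2021) treat groups of coefficients, and Rakshit et al. (2021) treat the distance between two coefficient vectors. Near $d=0$ these two procedures enlarge the variance and become conservative. Liu (2025) tests a tolerance in linear regression by calibrating at the largest eigenvalue of the design. Kania et al. (2025) study minimax tolerant testing in sequence and density models.

Other work relaxes the sparsity restriction for root-$n$ inference. Li (2020) showed that, for one coefficient of a linear model under incoherence conditions, the square-root restriction need apply only to the weak coefficients. Without variable selection, Lin et al. (2024) reach dimension $o(n^{2/3})$ for $Z$-estimators, and Chang and Kuchibhotla (2026) reach nearly linear dimension for certain smooth functionals of means. Liang and Tan (2025) allow misspecification when the inverse Hessian is sparse. Root-$n$ results do not settle our problem, because at $d=0$ the bias must be reduced below $\sqrt s/n$, which is far smaller than $n^{-1/2}$.

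This paper makes three contributions, all under the conditions of Section 2.

1. We give an estimator of $d$ and a standard error that remain valid as $d$ passes from zero to a constant. The sparsity may be as large as $n/\{\log(p\vee n)\log^{14}n\}$. We assume no oracle property, correct specification or sparse inverse Hessian.
2. We extend the null and power theory of PHTZ to all bounded $\Delta\ge0$, with uniform size control. For analytic links and losses, the separation rate is
$$\delta_n^*=\sqrt{\frac{\Delta}{n}}+\frac{\sqrt s}{n}+\frac{w\log(p\vee n)}{n}.\tag{1}$$
With few weak coefficients, this replaces the term $s\log p/n$ in the earlier rates by $\sqrt s/n$.
3. We show that each term of (1) is necessary in Gaussian linear models with $p\ge n\vee w^3$ and $s\ge8$. To our knowledge, the rate is new even for these models.

Several tools are borrowed. Taylor expansions with independent arguments are used by Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023), and are related to the higher-order influence functions of Robins et al. (2008). We also use the classical tree expansion of a fixed point, greedy selection (Shalev-Shwartz, Srebro and Zhang, 2010), sup-norm balancing (Javanmard and Montanari, 2014) and medians of means (see Lugosi and Mendelson, 2019). Our final statistic has the form of Chen and Qin (2010), with a variance correction like that of Cattaneo, Crump and Jansson (2014). Calibration by added noise appears in Cai and Guo (2020). The boundary switch and the gating are due to PHTZ.

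Section 2 states the hypotheses and conditions. Section 3 treats similarity testing, and Section 4 the joint test. Section 5 concerns transfer learning, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

**Notation.** Put $\bar p=p\vee n$. We write $\|\cdot\|$ for Euclidean and operator norms, $v_S$ for $v$ with the entries outside $S$ set to zero, and $\mathbb R^S$ for the vectors supported on $S$. The $i$th derivative of $\varphi$ is the multilinear map $\varphi^{(i)}(\theta)[v_1,\dots,v_i]$. Constants $c,C>0$ may change between appearances. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$.

## 2 Problem Setup and Preliminary Definitions

For $l=0,1$ we observe $n_l$ independent copies of $Z^{(l)}=(X^{(l)},Y^{(l)})\in\mathbb R^{p+1}$, and the two samples are independent. Let $n=n_0+n_1$, $\zeta_l=n_l/n$ and $F=\zeta_0F_0+\zeta_1F_1$, where $F_l$ is the law of $X^{(l)}$. The inverse links $g_l$ and the losses $\rho_l$ are known.

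For $\theta=(\theta^{(0)},\theta^{(1)})\in\mathbb R^{2p}$ and a pair $Z=(Z^{(0)},Z^{(1)})$, set
$$\ell_l(Z^{(l)},\theta)=\rho_l(Y^{(l)},X^{(l)\top}\theta^{(l)}),\qquad \psi(x,\theta)=g_0(x^\top\theta^{(0)})-g_1(x^\top\theta^{(1)}),$$
$$L_Z(\theta)=\sum_l\ell_l(Z^{(l)},\theta),\qquad D_Z(\theta)=\sum_l\zeta_l\,\psi^2(X^{(l)},\theta).$$
Dropping the subscript $Z$ denotes expectation. The pseudo-true parameter $\tilde\theta$ minimizes $L$, and the discrepancy is $d=D(\tilde\theta)$. The component null hypotheses are
$$H_0^{(l)}:\ \mathbb E(Y^{(l)}\mid X^{(l)})=g_l(X^{(l)\top}\tilde\theta^{(l)})\ \text{a.s.},\qquad H_0^{(\Delta)}:\ 0\le d\le\Delta .$$
For a Fisher-consistent loss, $H_0^{(l)}$ is the usual hypothesis of correct specification. The joint null is $H_0=H_0^{(0)}\cap H_0^{(1)}\cap H_0^{(\Delta)}$.

The laws, $p$, and the bounded tolerance $\Delta\ge0$ may depend on $n$. Our results hold along every sequence satisfying the conditions below, and are uniform in that sense. In the *analytic case* we take $K=\lceil\log n\rceil$. In the *finitely smooth case*, $K\ge2$ is fixed.

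**Condition 1.** There is a constant $C_0$ such that the following hold, where $\mathcal B=\{\theta:\|\theta-\tilde\theta\|\le1/C_0\}$.

(i) $\zeta_l\ge1/C_0$, and $\|v^\top X^{(l)}\|_{\psi_2}\le C_0$ for unit vectors $v$.

(ii) $g_l\in C^K$ and $\rho_l(y,\cdot)\in C^{K+1}$. For $\theta\in\mathcal B$, $0\le j\le K$ and $l,l'\in\{0,1\}$,
$$\|g_l^{(j)}(X^{(l')\top}\theta^{(l)})\|_{L_{16}}\vee\|\rho_l^{(j+1)}(Y^{(l)},X^{(l)\top}\theta^{(l)})\|_{L_{16}}\le C_0^{j+1}j!\,.$$

(iii) $\nabla L(\tilde\theta)=0$, and $\nabla^2L\succeq \mathbf I/C_0$ on $\mathcal B$.

(iv) $\|\psi(\cdot,\tilde\theta)\|_{L_8(F)}\le C_0\sqrt d$.

Part (iv) follows from (ii), with a larger constant, when $d$ is bounded away from zero. A nonzero coefficient is called *weak* if its absolute value is below
$$\tau=(\log n)^7\sqrt{\log\bar p/n}.$$

**Condition 2.** The vector $\tilde\theta$ has at most $s$ nonzero entries, and at most $w$ of them are weak. Here $1\le w\le s\le2p$ and $s\log\bar p\le n/\log^{14}n$.

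Taking $w=s$ imposes nothing on the sizes of the coefficients. Choose an integer $m\le(n_0\wedge n_1)/60$ with $n/m=O(\log\log n)$.

**Condition 3.** An estimator $\hat\theta$, computed from $m$ observations of each sample, satisfies $\|\hat\theta-\tilde\theta\|=O_p(\sqrt{s\log\bar p/m})$.

This is the $\ell_2$ rate in Condition 1(i) of PHTZ. Keeping only the $s$ largest entries of $\hat\theta$ at most doubles its error. We therefore take $\hat\theta\in\mathbb R^{S_0}$ with $|S_0|=s$.

**Proposition 1.** *Let both working models be linear, both logistic, or both Poisson, with the canonical loss. Assume Condition 1(i), Condition 2, $\mathbb EX^{(l)}X^{(l)\top}\succeq c\mathbf I$, $\|Y^{(l)}\|_{L_{16}}\le C$ and $\|\tilde\theta\|\le C$. Then Condition 1 holds in the analytic case, and an estimator satisfying Condition 3 exists.*

## 3 Similarity Testing

### 3.1 Discrepancy estimation

Let $\gamma$ be a small constant and $A$ a large constant, both depending only on $C_0$. Put
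$$T=\lceil A\log n\rceil,\quad R=\lceil\log n\rceil,\quad N_k=\lfloor m/k^2\rfloor,\quad \epsilon=(\log n)^{-3}.$$
A *block of size $N$* consists of $N$ pairs $Z$ that have not been used before. For $\boldsymbol\xi=(\xi_1,\dots,\xi_{K-1})$, define
$$\varphi^{[j]}(\boldsymbol\xi)=\sum_{i=0}^j\frac1{i!}\varphi^{(i)}(\hat\theta)[\xi_1,\dots,\xi_i].$$
If the $\xi_a$ are independent with a common mean, the expectation of this expression is the Taylor polynomial of $\varphi$ at that mean. We now build such vectors for which $\hat\theta+\mathbb E\xi_a$ is very close to the population minimizer on a given support $S$.

**Tuples.** Fix $S\supseteq S_0$ and $N$. Over a block of size $N$, average the matrices $\{\nabla^2L_Z(\hat\theta)\}_{SS}$, replacing by zero those with Frobenius norm above $|S|/\epsilon$. Let $\boldsymbol\Omega$ be the pseudo-inverse of this average, padded with zeros.

For $1\le a<K$ and $1\le t\le T$, let $\mathbb P_{a,t}$ be the average over a block of size $\lfloor N/(at)^2\rfloor$. For $0\le i<K$, put
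$$\hat M_i^{a,t}[v_1,\dots,v_i]=\mathbb I(i=1)\,v_1-\frac1{i!}\boldsymbol\Omega\,\mathbb P_{a,t}(\nabla L_Z)^{(i)}(\hat\theta)[v_1,\dots,v_i].$$
Consider the ordered rooted trees with at most $T$ vertices and at most $K-1$ children per vertex. Number the vertices of each tree in depth-first order. If vertex $t$ has $i$ children, its value is $\hat M_i^{a,t}$ applied to their values. Let $\xi_a$ be the sum of the root values over all these trees. We call $\boldsymbol\xi$ an *$(S,N)$-tuple*.

**Queries.** For a random vector field $\varphi_Z$, the query $Q_N(\varphi)$ is computed from a new $\boldsymbol\Omega$, a new $(S,N)$-tuple and one more block of size $N$. On that block we estimate the mean of $\varphi_Z^{[K-2]}(\boldsymbol\xi)$. For coordinates in $S$ we use the sample mean. For the others we use the median of the means of $\lceil32\log\bar p\rceil$ groups of equal size.

**Step 1 (screening).** Start from $S=S_0$, and let $s'=w+\lceil s/T\rceil$. For $k=T,\dots,1$, add to $S$ the $s'$ outside coordinates at which $|Q_{N_k}(\nabla L)|$ is largest, or all of them if fewer remain. The set $S$ is then fixed.

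**Step 2 (correction for omitted coefficients).** Let $\mathcal S_\lambda$ soft-threshold the coordinates outside $S$ at level $\lambda$. For $\iota\in\{0,1\}$, put
$$\mathcal U_N(x,\iota)=\mathcal S_\lambda\{x+\gamma Q_N(\iota\nabla D-\nabla^2L\,x)\},\qquad\lambda=A(\iota+\|x\|)\sqrt{\log\bar p/N}.$$
Set $x_T=0$ and $x_{k-1}=\mathcal U_{N_k}(x_k,1)$ for $k=T,\dots,1$. Then set $e_0=x_0-x_1$ and $e_k=\mathcal U_{N_k}(e_{k-1},0)$ for $k=1,\dots,T$. Define $\hat u=x_0+\sum_{k=1}^Te_k$.

**Step 3 (a $U$-statistic).** Build $R$ tuples $\boldsymbol\xi^1,\dots,\boldsymbol\xi^R$ with $N=\lfloor m/R\rfloor$ and one common new $\boldsymbol\Omega$. Let $f_j(x)=\psi(x,\cdot)^{[K-1]}(\boldsymbol\xi^j)$. For $j\ne k$, define the following function of an observation from sample $l$:
$$h^{(l)}_{jk}=\zeta_lf_jf_k-\tfrac12\hat u^\top\{(\nabla\ell_l)^{[K-1]}(\boldsymbol\xi^j)+(\nabla\ell_l)^{[K-1]}(\boldsymbol\xi^k)\}.$$
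At most $30m$ pairs have been used so far. Let $\mathbb P_l$ average over the remaining $n_l'\ge n_l/2$ observations of sample $l$, and put
$$\hat h_{jk}=\sum_l\mathbb P_lh_{jk}^{(l)},\qquad \hat d=\frac1{R(R-1)}\sum_{j\ne k}\hat h_{jk}.$$

For the standard error, let $\hat h_{j\cdot}=(R-1)^{-1}\sum_{k\ne j}\hat h_{jk}$ and
$$V_1=\frac4{R^2}\sum_j(\hat h_{j\cdot}-\hat d)^2,\qquad V_2=\frac2{R^4}\sum_{j\ne k}(\hat h_{jk}-\hat d)^2 .$$
Let $\bar h^{(l)}$ be the average of the $h^{(l)}_{jk}$ over $j\neq k$, and let $V_0=\sum_l\operatorname{Var}_{\mathbb P_l}(\bar h^{(l)})/n_l'$. We allow independent noise $\varsigma_0\mathcal Z$ to be added to $\hat d$, where $\mathcal Z\sim\mathcal N(0,1)$ and $\varsigma_0\ge0$ is deterministic. Define
$$\hat\varsigma^2=\varsigma_0^2+V_0+(V_1-V_2)_+ .$$

The stochastic error and the bias of $\hat d$ are governed, respectively, by
$$\nu_n(d)=\sqrt{\frac dm}+\frac{\sqrt s}{m},\qquad B_n=\frac{w\log\bar p}{m}+\Big(\frac{s\log\bar p}{m}\Big)^{K/2}.$$
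In the analytic case, the last term of $B_n$ is negligible and is omitted. Finally, let $u^*=\{\nabla^2L(\tilde\theta)\}^{-1}\nabla D(\tilde\theta)$ and
$$\chi_n^2=\sum_j\Big(u_j^{*2}\wedge\frac{\log\bar p}{m}\Big),\qquad\sigma_d^2=\sum_l\zeta_l^{-1}\operatorname{Var}\{\zeta_l\psi^2(X^{(l)},\tilde\theta)-u^{*\top}\nabla\ell_l(Z^{(l)},\tilde\theta)\}.$$

**Theorem 1.** *Assume Conditions 1–3.*

*(i) $\hat d-d=O_p\{\nu_n(d)+B_n\}$ and $\hat\varsigma=O_p\{\nu_n(d)+B_n+\varsigma_0\}$.*

*(ii) In each of the following cases,*
$$(\hat d+\varsigma_0\mathcal Z-d)/\hat\varsigma\stackrel{D}{\longrightarrow}\mathcal N(0,1).$$

- *(a) General case: $B_n=o(\varsigma_0)$ and $\nu_n(d)=O(\varsigma_0\log\log n)$.*
- *(b) Degenerate case without added noise: $\varsigma_0=0$, $d=O(s/m)$, $B_n=o(\sqrt s/m)$, $\operatorname{Cov}\{\nabla L_Z(\tilde\theta)\}\succeq c\mathbf I$, and $\min_j\|\partial_{\theta_j}\psi(\cdot,\tilde\theta)\|_{L_2(F)}\ge c$.*
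- *(c) Regular case: $m=o(n)$, $\varsigma_0+B_n=o(n^{-1/2})$, $\chi_n\to0$ and $\sigma_d\ge c$. In this case also $n\hat\varsigma^2-\sigma_d^2\stackrel{P}{\longrightarrow}0$.*

Case (a) needs no lower bound on any variance. When $B_n=o\{\nu_n(d)\}$, it permits noise of smaller order than $\nu_n(d)$.

### 3.2 Adaptive boundary-proxy test for similarity

Choose $\varsigma_0$ such that
$$B_n=o(\varsigma_0),\qquad\nu_n(\Delta)=O(\varsigma_0\log\log n),\qquad\varsigma_0\le1/\log n.\tag{2}$$
Condition 2 makes this possible. Put $t_n=\nu_n(\Delta)+\varsigma_0$ and $a_n=\sqrt{\log n}$. Let the proxy $\hat T_c$ be a further independent standard normal variable, and define
$$\hat T^{\rm LFC}=\frac{\hat d+\varsigma_0\mathcal Z-\Delta}{\hat\varsigma},\qquad\hat T^{\rm ada}=\hat T_c\,\mathbb I(\hat T^{\rm LFC}\le-a_n)+\hat T^{\rm LFC}\,\mathbb I(\hat T^{\rm LFC}>-a_n).$$

**Theorem 2.** *Assume Conditions 1–3 and (2).*

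*(i) If $d\le\Delta$, then $\limsup\mathbb P(\hat T^{\rm ada}>z)\le\alpha$.*

*(ii) If $d\le\Delta$, and either $\Delta-d=o(\varsigma_0)$ or $(\Delta-d)/(a_nt_n)\to\infty$, then $\hat T^{\rm ada}\stackrel{D}{\longrightarrow}\mathcal N(0,1)$. This covers every boundary sequence $d=\Delta$ and all fixed values $0\le d\le\Delta$.*

*(iii) If $d-\Delta\asymp t_n$, then*
$$\mathbb P(\hat T^{\rm ada}>z)=\mathbb E\big[1-\Phi\{z-(d-\Delta)/\hat\varsigma\}\big]+o(1),$$
*and the lower limit of this probability exceeds $\alpha$.*

*(iv) If $(d-\Delta)/t_n\to\infty$, then $\hat\varsigma\,\hat T^{\rm ada}/(d-\Delta)\stackrel{P}{\longrightarrow}1$ and $\hat T^{\rm ada}\stackrel{P}{\longrightarrow}\infty$.*

**Remark 1.** The setting of PHTZ corresponds to fixed $\Delta>0$, $K=2$ and $w=s$. Their growth condition gives $s\log\bar p=o(\sqrt n)$. We may then take $m\asymp n$ and $t_n\asymp n^{-1/2}$, which gives power at root-$n$ alternatives.

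In case (c) of Theorem 1, the power at $d=\Delta+h/\sqrt n$ is $1-\Phi(z-h/\sigma_d)+o(1)$. Here $\sigma_d^2$ is their variance formula, evaluated with the $M$-estimation influence function. If the support can be selected consistently from $m$ observations, we can first delete the other coordinates. Then $\chi_n\to0$ automatically, and $\sigma_d^2$ is their oracle variance. Our conditions on the loss take the place of the expansion that they assume.

### 3.3 Optimality of the separation rate

Let $\mathcal G_n$ be the set of pairs of Gaussian linear models that satisfy Condition 2 and have $X^{(l)}\sim\mathcal N(0,\mathbf I_p)$, error variances in $[1/2,1]$ and $\|\tilde\theta\|\le3+\sqrt\Delta$. Assume $n_0\asymp n_1$, so that Proposition 1 applies to $\mathcal G_n$.

**Theorem 3.** *Let $p\ge n\vee w^3$ and $s\ge8$. Suppose that $\delta_n>0$ satisfies either $\delta_n=o(\sqrt{\Delta/n}+\sqrt s/n)$ or $\delta_n\le w\log p/(20n)$. Then every test of asymptotic size at most $\alpha$ on $\mathcal G_n\cap\{d\le\Delta\}$ has minimum power at most $\alpha+o(1)$ on $\mathcal G_n\cap\{d=\Delta+\delta_n\}$.*

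**Corollary 1.** *Assume Conditions 1–3 in the analytic case.*

*(i) If $\delta_n/\delta_n^*\to\infty$, the test can be tuned to have asymptotic size $\alpha$ and power tending to one whenever $d\ge\Delta+\delta_n$.*

*(ii) Suppose that*
$$w\log\bar p=o(\sqrt{s+n\Delta}).\tag{3}$$
*Then one tuning gives, for every $h>0$, power with lower limit above $\alpha$ whenever $d\ge\Delta+h(\sqrt{\Delta/n}+\sqrt s/n)$.*

*In the setting of Theorem 3, no test achieves the conclusion of (i) when $\delta_n=o(\delta_n^*)$. No test of asymptotic size $\alpha$ achieves the conclusion of (ii) when (3) fails.*

## 4 Adaptive-to-Model Test for Similarity and Model Misspecification

### 4.1 Test construction and null distribution

Let $\hat T_l^{\rm mod}$ be any statistic that is $O_p(1)$ under $H_0^{(l)}$. The statistics used by PHTZ qualify wherever their null theory applies. The next result supplies such a statistic throughout our sparsity range.

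**Proposition 2.** *Assume Conditions 1–3. Let $f$ be a given function, and suppose that $Y^{(l)}$ and $f(X^{(l)})$ are bounded in $L_8$. Put*
$$\mu_l=\mathbb E\big[f(X^{(l)})\{Y^{(l)}-g_l(X^{(l)\top}\tilde\theta^{(l)})\}\big].$$
*There is an estimator with $\hat\mu_l-\mu_l=O_p(m^{-1/2}+B_n)$. Hence $\hat\mu_l/(m^{-1/2}+B_n)$ may serve as $\hat T_l^{\rm mod}$.*

Let $b_n\to\infty$ and $\hat T^{\rm mod}=|\hat T_0^{\rm mod}|\vee|\hat T_1^{\rm mod}|$. Define
$$\hat T^{\rm adam}=\begin{cases}\hat T^{\rm ada},&\hat T^{\rm mod}\le b_n,\\ \hat T^{\rm ada}\vee\hat T^{\rm mod},&\hat T^{\rm mod}>b_n.\end{cases}$$

**Theorem 4.** *Assume Conditions 1–3 and (2). Under $H_0$, $\limsup\mathbb P(\hat T^{\rm adam}>z)\le\alpha$. Moreover, $\hat T^{\rm adam}\stackrel{D}{\longrightarrow}\mathcal N(0,1)$ under $H_0$ in all the cases of Theorem 2(ii). These include every fixed null configuration, with $d=0$ and $\Delta=0$ allowed.*

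### 4.2 Power analysis

**Theorem 5.** *Assume Conditions 1–3 and (2).*

*(i) Whether or not the models are correct, the joint test has at least the power given in Theorem 2(iii)–(iv).*

*(ii) If $\mathbb P(|\hat T_l^{\rm mod}|>b_n)\to1$ for some $l$, the power tends to one. For the statistic of Proposition 2, this holds when $|\mu_l|/\{b_n(m^{-1/2}+B_n)\}\to\infty$.*

When $m\asymp n$ and $B_n=O(n^{-1/2})$, part (ii) detects residual moments of larger order than $b_n/\sqrt n$, where $b_n$ may diverge arbitrarily slowly. For other residual-based checks in high dimensions, see Janková et al. (2020) and Tan, Tang and Zhu (2026).

## 5 Application to Transfer Learning

A natural benchmark for a source sample is the squared error $s\log p/n$ of a sparse fit to the target sample alone; see Liu (2025). This tolerance tends to zero, so a theory for fixed $\Delta$ does not cover it. For $p\ge n$ and $\Delta=s\log p/n$, formula (1) gives
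$$\delta_n^*/\Delta\asymp(s\log p)^{-1/2}+w/s .$$
Under the assumptions of Corollary 1, this boundary can therefore be resolved with vanishing relative error when $w=o(s)$. In the setting of Theorem 3, that condition is also necessary.

## 6 Discussion

The results are asymptotic. The construction uses many sample splits, its logarithmic exponents have not been optimized, and we make no claim about finite-sample performance. The tuning uses $s$, $w$ and $C_0$.

The lower bound is proved for the linear link. It identifies the rate, but not the best constant in the degenerate regime. As in PHTZ, the rejection probability may fall below $\alpha$ along null sequences that approach the boundary at intermediate speeds. Finally, the check in Proposition 2 is directional. Power against all forms of misspecification requires an omnibus $\hat T_l^{\rm mod}$ that is valid at the sparsity under consideration.

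## Supplementary Material: Proofs

### S.1 Preliminaries

Fix $M\ge1$ and put $r=M\sqrt{s\log\bar p/m}$. We argue conditionally on $\hat\theta$, on the event $\|\hat\theta-\tilde\theta\|\le r$. By Condition 3, it suffices to do this for each fixed $M$. All inequalities are for large $n$.

Every set $S$ in the construction satisfies
$$s\le|S|\le C(s+w\log n)\le Cn/\log^{14}n.\tag{S1}$$
Every size parameter $N$ is at least $n/\log^3n$, every block has size at least $n/\log^7n$, and $r\le\epsilon$.

We next bound derivatives, using Hölder's inequality, the Leibniz rule and $\|v^\top X^{(l)}\|_{L_q}\le C\sqrt q$. For unit vectors $v,v',v_1,\dots,v_i$ and $\theta\in\mathcal B$,
$$\frac1{i!}\|\varphi_Z^{(i)}(\theta)[v_1,\dots,v_i]\|_{L_q}\le C^{i+1}(i+1)^{i/2}\le C'\Gamma^{(i-1)_+},\qquad\Gamma=C(K+1).\tag{S2}$$
This holds in two cases:

- $q=8$ and $i\le K$, for $\varphi_Z=\psi(X^{(l)},\cdot)$ or $v^\top\nabla\ell_l$;
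- $q=4$ and $i\le K-1$, for $\varphi_Z=v^\top\nabla D_Z$ or $v^\top\nabla^2L_Zv'$.

These bounds justify differentiation under the expectation. Note that $\Gamma\epsilon\le C/\log^2n$. Choose $\gamma$ and $c_1>0$ so that $2c_1\mathbf I\preceq\gamma\nabla^2L\preceq\mathbf I$ on $\mathcal B$.

Let $\vartheta=\vartheta_S$ minimize $L$ over $\mathcal B\cap\mathbb R^S$, and put $\omega=\|\tilde\theta_{S^c}\|\le r$. Comparison with $\tilde\theta_S$ gives
$$c\omega^2\le c\|\vartheta-\tilde\theta\|^2\le L(\vartheta)-L(\tilde\theta)\le C\omega^2.\tag{S3}$$
Hence $\vartheta$ is interior to $\mathcal B$, $\{\nabla L(\vartheta)\}_S=0$, and $\|\vartheta-\hat\theta\|\le C_1r$.

Put $\varrho=(C_1\Gamma r)^{K-1}+1/n$. In the analytic case $\varrho\le2/n$. In both cases,
$$\varrho=O(r),\qquad r\varrho+\varrho^2=O(B_n),\qquad1/m\le B_n/\log n.\tag{S4}$$

### S.2 Tuples and queries

Call $\boldsymbol\Omega$ *regular* if the truncated average defining it is within $C\epsilon$ of $\{\nabla^2L(\hat\theta)\}_{SS}$ in operator norm. Let
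$$\eta=-\sqrt N\,\boldsymbol\Omega\{\mathbb P_{1,1}\nabla L_Z(\hat\theta)-\nabla L(\hat\theta)\}\in\mathbb R^S.$$
For regular $\boldsymbol\Omega$, this vector is centered, and (S2) gives $\mathbb E(v^\top\eta)^4\le C\|v\|^4$.

**Lemma 1.** *The matrix $\boldsymbol\Omega$ is regular with probability at least $1-1/n$. Condition on a regular $\boldsymbol\Omega$, and let $j\in\{K-2,K-1\}$. Let $\varphi$ map $\mathcal B$ into a Euclidean or $L_q$ space, with $\|\varphi^{(i)}\|/i!\le C\Gamma^{(i-1)_+}$ for $i\le j+1$. Then the following hold.*

*(a) $\mathbb E\|\xi_a\|^2\le C\epsilon^2$ for every $a$.*

*(b) $\|\mathbb E\varphi^{[j]}(\boldsymbol\xi)-\varphi(\vartheta)\|$ is at most $C\varrho$ if $j=K-2$, and at most $Cr\varrho$ if $j=K-1$.*

*(c) If $j\ge1$, then*
$$\varphi^{[j]}(\boldsymbol\xi)-\mathbb E\varphi^{[j]}(\boldsymbol\xi)=N^{-1/2}\varphi^{(1)}(\hat\theta)[\eta]+{\rm Rem},\qquad\mathbb E\|{\rm Rem}\|^2\le\frac{C|S|}{N\log^2n}.$$
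*For real-valued $\varphi$, the factor $|S|$ can be omitted.*

*Proof.* **Regularity.** Put $\mathbf H_Z=\{\nabla^2L_Z(\hat\theta)\}_{SS}$. By (S2), $\mathbb E\|\mathbf H_Z\|_F^2\le C|S|^2$ and $\|\mathbb E\mathbf H_Z^2\|\le C|S|$. Truncation therefore occurs with probability at most $C\epsilon^2$. By Cauchy–Schwarz, it changes the mean by at most $C\epsilon$ in operator norm.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $k\times k$ matrices $\mathbf A_i$ with $\|\mathbf A_i\|\le b$ and $\|\sum\mathbb E\mathbf A_i^2\|\le v$. It gives
$$\mathbb P\Big(\Big\|\sum\mathbf A_i\Big\|\ge x\Big)\le2k\exp\{-x^2/(2v+2bx/3)\}.$$
With $x=\epsilon$, our failure probability is at most $2|S|\exp(-c\epsilon^2N/|S|)\le1/n$.

**Moments of a tree.** Write $\operatorname{sd}(\xi)^2=\sup_{\|v\|=1}\operatorname{Var}(v^\top\xi)$ and $\|\xi\|_{L_2}^2=\mathbb E\|\xi\|^2$. Let $\mathcal M$ be a real multilinear form, with independent arguments $y_a\in\mathbb R^S$. Replacing the arguments by their means one at a time gives
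$$\operatorname{sd}(\mathcal M[y_1,\dots,y_i])\le\|\mathcal M\|\sum_a\operatorname{sd}(y_a)\prod_{b\ne a}\|y_b\|_{L_2}.\tag{S5}$$
If $\mathcal M$ takes values in a normed space, the $L_2$ norm of the centered variable obeys the same bound multiplied by $\sqrt{|S|}$.

Let $M_i=\mathbb E\hat M_i^{a,t}$. Put $\pi_0=\pi_1=C\epsilon$, and $\pi_i=C\Gamma^{i-1}$ for $i\ge2$. On $\mathbb R^S$ we have $\|M_i\|\le\pi_i/2$. For $i=0$ this follows from $\|\nabla L(\hat\theta)\|\le Cr$, for $i=1$ from regularity, and for $i\ge2$ from (S2). Every block size $N'$ satisfies $|S|/N'\le\epsilon^2$. Thus, for unit arguments in $\mathbb R^S$,
$$\operatorname{sd}(\hat M_i[v_1,\dots,v_i])\le\frac{\pi_i}{2\epsilon\sqrt{N'}},\qquad\|\hat M_i[v_1,\dots,v_i]\|_{L_2}\le\pi_i .$$

Take a tree with $t$ vertices. Let $\Pi$ be the product of the $\pi_i$ over its vertices, where $i$ is the number of children. Distinct vertices use independent blocks, each of size at least $N/(2a^2t^2)$. Induction on the tree, using (S5), shows that the root value has $L_2$ norm at most $\Pi$ and
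$$\operatorname{sd}(\text{root value})\le \frac{t\,\Pi}{\epsilon}\sqrt{\frac{2a^2t^2}{N}}.$$
Suppose the tree has $t_0$ leaves and $t_1$ vertices with one child. The numbers $i-1$ at the remaining vertices sum to $t_0-1$. Hence $t_0-1+t_1\ge(t-1)/2$, and
$$\Pi\le C\epsilon(C\Gamma\epsilon)^{t_0-1+t_1}\le C\epsilon(C/\log n)^{t-1}.$$
There are at most $4^t$ ordered trees with $t$ vertices. Summation proves (a), and also
$$\operatorname{sd}(\xi_a)\le Ca/\sqrt N,\qquad\operatorname{sd}(\xi_1-\eta/\sqrt N)\le C/(\sqrt N\log n).$$
For real $\varphi$, (S5) bounds the standard deviation of the terms of degree $i\ge2$ in $\varphi^{[j]}$ by
$$C\sum_{i\ge2}i^2(C\Gamma\epsilon)^{i-1}/\sqrt N\le C/(\sqrt N\log^2n).$$
This proves (c), with the extra factor $\sqrt{|S|}$ for general $\varphi$.

**The mean.** The sum $\bar\delta$ of the mean root values, over trees of all sizes, converges absolutely. It satisfies $\|\bar\delta\|\le C\epsilon$ and $\|\bar\delta-\mathbb E\xi_a\|\le n^{-2}$. Splitting each tree at its root shows that $\bar\delta$ is a fixed point of
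$$P(\delta)=\sum_{i<K}M_i[\delta,\dots,\delta].$$
On the ball of radius $C\epsilon$ in $\mathbb R^S$, this map has Lipschitz constant at most $C\Gamma\epsilon\le1/2$.

Put $\delta^\circ=\vartheta-\hat\theta$. Since $\boldsymbol\Omega\nabla L(\vartheta)=0$, Taylor's theorem gives $\|P(\delta^\circ)-\delta^\circ\|\le Cr\varrho$. Therefore $\|\mathbb E\xi_a-\delta^\circ\|\le Cr\varrho$. The Taylor polynomial of $\varphi$ is $C$-Lipschitz on the same ball, and its remainder at $\delta^\circ$ is at most $C\Gamma^j(C_1r)^{j+1}$. This proves (b). ∎

**Lemma 2.** *Let $\varphi=\nabla L$ with $\sigma=1$, or $\varphi=\iota\nabla D-\nabla^2L\,x$ with $\sigma=\iota+\|x\|$. Given the past and a regular $\boldsymbol\Omega$,*
$$Q_N(\varphi)=\varphi(\vartheta)+\beta+W+U,$$
*where $U_S=0$, $\|\beta\|\le C\sigma\varrho$, and*
$$\mathbb E(v^\top W)^2\le C\sigma^2\|v\|^2/N,\qquad\mathbb E\|W\|^2\le C\sigma^2|S|/N.$$
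*Call the query good if $\boldsymbol\Omega$ is regular, $\|W\|\le\sigma\epsilon$ and $\|U\|_\infty\le C_2\sigma\sqrt{\log\bar p/N}$. For a constant $C_2$ not depending on $A$, the query is good with conditional probability $1-O(\log^{-5}n)$.*

*Proof.* Let $\beta$ be the bias in Lemma 1(b). Let $W$ be the centered version of $\varphi^{[K-2]}(\boldsymbol\xi)$ plus the error of the sample mean on $S$. Let $U$ be the error of the medians outside $S$.

Put $\Xi=\sum_{i=1}^{K-1}\Gamma^{i-1}\prod_{a\le i}\|\xi_a\|$. Lemma 1(a) gives $\|\Xi\|_{L_2}\le C\epsilon$. Given $\boldsymbol\xi$, the variable $v^\top\varphi_Z^{[K-2]}(\boldsymbol\xi)$ has $L_2$ norm at most $C\sigma\|v\|(1+\Xi)$. Together with Lemma 1(c), this gives the moment bounds for $W$. Markov's inequality and (S1) then give $\mathbb P(\|W\|>\sigma\epsilon)=O(\log^{-5}n)$.

The event $\Xi\le1$ has probability $1-O(\epsilon^2)$. On it, Chebyshev's inequality shows that each group mean has error above $C_2\sigma\sqrt{\log\bar p/N}$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $\bar p^{-4}$. A union bound over the coordinates completes the proof. ∎

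### S.3 Screening and the correction direction

**Lemma 3.** *After Step 1, the vector $v=\vartheta-\tilde\theta$ satisfies*
$$\|v\|^2+\sqrt{\log\bar p/m}\,\|v_{S^c}\|_1=O_p(B_n).$$

*Proof.* Consider one round, with current set $S$, size $N$ and added set $S_+$. Put
$$\Psi=\nabla L(\vartheta_S),\quad\lambda=\sqrt{\log\bar p/N},\quad I=\operatorname{supp}(\tilde\theta)\setminus S,\quad\omega_1=\|\tilde\theta_I\|_1.$$
Since $|I|\le w+r^2/\tau^2\le s'$, we have
$$\omega_1\le\sqrt{s'}\,\omega,\qquad\omega_1\le\sqrt w\,\omega+\omega^2/\tau.\tag{S6}$$
Strong convexity and $\Psi_S=0$ give $c\omega^2\le-\sum_{j\in I}\Psi_j\tilde\theta_j$. For $j\in I\setminus S_+$, the selection rule gives $|Q_j|\le\|Q_{S_+}\|/\sqrt{s'}$. By Lemma 2 and (S6), on a good query,
$$c\omega^2\le2(\|\Psi_{S_+}\|+\|\beta\|)\,\omega+(2C_2\lambda+\|W\|/\sqrt{s'})\,\omega_1+\sum_{j\in I}|W_j\tilde\theta_j|.$$

Integrate this inequality over the good event, whose conditional probability is at least $1/2$. Since $|S|\le2Ts'$ and $T\le C\log\bar p$, the expectations of $\|W\|/\sqrt{s'}$ and of $|W_j|$ on that event are at most $C\lambda$. Hence
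$$\tfrac c2\omega^2\le2\omega\,\mathbb E\|\Psi_{S_+}\|+C\varrho\,\omega+C\lambda\omega_1 .$$
Now use (S6) and $\lambda/\tau\to0$ to obtain
$$\mathbb E\|\Psi_{S_+}\|^2\ge c'\omega^2-C(\varrho^2+w\lambda^2),$$
where $c'$ does not depend on $A$.

Comparison with $\vartheta_S-\gamma\Psi_{S_+}$ shows that the round lowers $L(\vartheta_S)$ by at least $\gamma\|\Psi_{S_+}\|^2/2$. By (S3), the excess risk $\mathcal E=L(\vartheta_S)-L(\tilde\theta)$ therefore satisfies
$$\mathbb E(\mathcal E_{\rm new}\mid\text{past})\le(1-c'')\mathcal E+C(\varrho^2+w\lambda^2).$$
Take $A$ large enough that $(1-c'')^T\le1/n$. Since $\sum_k(1-c'')^{k-1}k^2<\infty$, the final excess risk has expectation $O(1/n+\varrho^2+w\log\bar p/m)=O(B_n)$. The lemma follows from (S3) and (S6). ∎

We shall use the following property of soft thresholding. If $\|U\|_\infty\le\lambda$ and $U$ vanishes on the coordinates that are not thresholded, then
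$$\|\mathcal S_\lambda(x+y+U)-x\|\le\|y\|+\Big\{\sum_j(x_j^2\wedge4\lambda^2)\Big\}^{1/2}.\tag{S7}$$
Indeed, $\mathcal S_\lambda$ is 1-Lipschitz. Each coordinate of $\mathcal S_\lambda(x+U)$ lies between $0$ and $x_j$, and within $2\lambda$ of $x_j$.

For the final $S$, put $G=\nabla D(\vartheta)$, $\mathbf H=\nabla^2L(\vartheta)$ and $\Lambda=D-\hat u^\top\nabla L$.

**Lemma 4.** *With probability tending to one, $\|\hat u\|\le C$ and $\|(G-\mathbf H\hat u)_S\|\le C\epsilon$. Moreover,*
$$\|\hat u-u^*\|\le C\chi_n+O_p\big(\sqrt{B_n}+\sqrt{|S|/m}\big),\qquad\Lambda(\vartheta)=d+O_p(B_n).$$

*Proof.* With probability tending to one, all $2T$ queries of Step 2 are good, and we work on that event. The moment bounds of Lemma 2 are applied on the event that the earlier queries are good and the current $\boldsymbol\Omega$ is regular. Take $A\ge\gamma C_2$, large enough that $(1-c_1)^T\le1/n$.

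We have $\|u^*\|\le C$ and $\|G-\mathbf Hu^*\|\le C\|v\|$. Apply (S7) with $x=u^*$ and
$$y=(\mathbf I-\gamma\mathbf H)(x_k-u^*)+\gamma(G-\mathbf Hu^*+\beta+W).$$
First, this gives
$$\|x_{k-1}-u^*\|\le(1-c_1)\|x_k-u^*\|+C\epsilon+\|u^*\|,$$
so the $x_k$ are bounded. The threshold at step $k$ is then at most $Ck\sqrt{\log\bar p/m}$. A second application of (S7) gives
$$\|x_{k-1}-u^*\|\le(1-2c_1)\|x_k-u^*\|+C(\|v\|+\varrho+\|W_k\|+k\chi_n).$$
Here $\|W_k\|$ has expectation at most $Ck\sqrt{|S|/m}$. Summing with geometric weights shows that $x_0$ and $x_1$ satisfy the bound claimed for $\hat u$.

Next, (S7) with $x=0$ gives
$$\|e_k\|\le(1-2c_1+C\epsilon)\|e_{k-1}\|\le(1-c_1)\|e_{k-1}\|.$$
Thus $\|\hat u-x_0\|\le C\|x_0-x_1\|$. This proves the bounds on $\|\hat u\|$ and $\|\hat u-u^*\|$.

Write
$$e_0=\gamma(G-\mathbf Hx_1)+E_0,\qquad e_k=(\mathbf I-\gamma\mathbf H)e_{k-1}+E_k.$$
Summation gives
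$$\gamma(G-\mathbf H\hat u)=(\mathbf I-\gamma\mathbf H)e_T-\sum_{k=0}^TE_k.$$
Each $E_k$ has the form $\gamma(\beta+W)+U'$, where $U'_S=0$ and $\|U'\|_\infty$ is at most twice the threshold. The corresponding query has $\sigma\le C(1-c_1)^k$ and $N\ge m/\{2(k+1)^2\}$. It follows that $\|(G-\mathbf H\hat u)_S\|\le C\epsilon$.

The vector $v$ is fixed before Step 2. Lemmas 2 and 3 and (S4) therefore give
$$v^\top(G-\mathbf H\hat u)=O_p\big(\varrho\|v\|+\|v\|/\sqrt m+\sqrt{\log\bar p/m}\,\|v_{S^c}\|_1\big)=O_p(B_n).$$
Finally, $\Lambda(\tilde\theta)=d$, $\nabla\Lambda(\vartheta)=G-\mathbf H\hat u$ and $\|\nabla^2\Lambda\|\le C$. Taylor's theorem proves the last claim. ∎

### S.4 Proof of Theorem 1

Condition on $\mathcal F$, the information in Steps 1–2 together with the final $\boldsymbol\Omega$. Put
$$\bar\varsigma=\nu_n(d)+B_n,\qquad\bar f=\mathbb E(f_1\mid\mathcal F),\qquad\kappa=\|\bar f\|_{L_8(F)}+\|\hat u\|.$$
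By Lemma 1(b) and Condition 1(iv), $\|\bar f\|_{L_8}\le C(\sqrt d+\|v\|+r\varrho)$. Also $\chi_n\le\|u^*\|\le C\sqrt d$. Lemmas 3 and 4 therefore give $\kappa/\sqrt m=O_p(\bar\varsigma)$.

We may restrict to an $\mathcal F$-event of probability arbitrarily close to one on which $\boldsymbol\Omega$ is regular, $\kappa\le C$, $|\Lambda(\vartheta)-d|\le CB_n$, and
$$\kappa/\sqrt m+\sqrt{|S|}/m\le C\bar\varsigma,\qquad1/m\le\bar\varsigma/\log n.\tag{S8}$$
Constants may depend on this event. All moments below are conditional on $\mathcal F$, and $N=\lfloor m/R\rfloor$.

**The remaining observations.** Let $\phi_l$ be the expectation of $h_{jk}^{(l)}$ over the tuples, so that $\|\phi_l\|_{L_4}\le C\kappa$. Apply Lemma 1(c) to the $L_8$-valued maps $\psi$ and $\hat u^\top\nabla\ell_l$. With (S1) and (S8), this gives
$$\frac1n\mathbb E\|h_{jk}^{(l)}-\phi_l\|_{L_2}^2\le\frac Cn\Big(\frac{\kappa^2|S|}{N}+\frac{|S|^2}{N^2}\Big)\le\frac{C\bar\varsigma^2}{\log^2n}.\tag{S9}$$
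Put $\mathsf M=\sum_l(\mathbb P_l\phi_l-\mathbb E\phi_l)$. Its variance $v_M$ is at most $C\bar\varsigma^2$. We obtain
$$\hat h_{jk}=h_{jk}+\mathsf M+\varepsilon_{jk},\qquad\mathbb E\varepsilon_{jk}^2\le C\bar\varsigma^2/\log^2n.$$
Here, with inner products in $L_2(F)$,
$$h_{jk}=\langle f_j,f_k\rangle-\tfrac12\hat u^\top\{(\nabla L)^{[K-1]}(\boldsymbol\xi^j)+(\nabla L)^{[K-1]}(\boldsymbol\xi^k)\}.$$
Lemma 1(b) gives $\mathbb Eh_{12}=\Lambda(\vartheta)+O(r\varrho)=d+O(B_n)$.

**Linearization of the tuples.** Let $\eta_j$ be the vector $\eta$ of tuple $j$. These vectors are independent and identically distributed. Define
$$\mathbf c=\frac{\{2\langle\bar f,\nabla\psi(\cdot,\hat\theta)\rangle-\nabla^2L(\hat\theta)\hat u\}_S}{R\sqrt N},\qquad\mathbf C=\frac{2\{\int\nabla\psi(x,\hat\theta)\nabla\psi(x,\hat\theta)^\top dF\}_{SS}}{R(R-1)N}.$$
By (S8),
$$\|\mathbf c\|\le\frac{C\bar\varsigma}{\sqrt R},\qquad\|\mathbf C\|\sqrt{|S|}\le\frac{C\bar\varsigma}{R},\qquad\|\mathbf C\|\le\frac{C\bar\varsigma}{R^2}.\tag{S10}$$
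Expand $\langle f_j,f_k\rangle$ about $\bar f$ and apply Lemma 1(c). This yields
$$h_{jk}=\mathbb Eh_{12}+h^0_{jk}+\mathsf a_j+\mathsf a_k+\mathsf b_{jk},\qquad h^0_{jk}=\frac R2\mathbf c^\top(\eta_j+\eta_k)+\binom R2\eta_j^\top\mathbf C\eta_k.$$
The term $\mathsf a_j$ is a centered function of tuple $j$. The kernel $\mathsf b_{jk}$ is symmetric and has mean zero given either tuple. Their second moments satisfy
$$\mathbb E\mathsf a_j^2\le\frac{C\kappa^2}{N\log^2n},\qquad\mathbb E\mathsf b_{jk}^2\le\frac{C|S|}{N^2\log^2n}.$$
For the second bound, write $\mathsf b_{jk}$ as a sum of two inner products. Each pairs a remainder from one tuple with a centered function $g$ of the other, where $\mathbb E\|g\|^2\le C|S|/N$. Condition on $g$ and apply the real-valued form of Lemma 1(c) to $\langle\psi,g\rangle$.

By (S8),
$$\mathbb E\mathsf a_1^2/R+\mathbb E\mathsf b_{12}^2/R^2\le C\bar\varsigma^2/\log^2n.\tag{S11}$$
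The $\mathsf a_j$ and the $\mathsf b_{jk}$ with $j<k$ are uncorrelated. Consequently,
$$\hat d-d=\mathsf M+\mathsf U+O_p(B_n+\bar\varsigma/\log n),\qquad\mathsf U=\sum_j\mathbf c^\top\eta_j+\sum_{j<k}\eta_j^\top\mathbf C\eta_k.\tag{S12}$$
Let $v_L$ and $v_Q$ be the variances of the two sums in $\mathsf U$. Both are at most $C\bar\varsigma^2$. This proves the bound on $\hat d-d$ in (i).

**Martingale bounds.** Put $\boldsymbol\Sigma=\operatorname{Cov}(\eta_1)$ and $y_k=\mathbf c+\mathbf C\sum_{j<k}\eta_j$. Then $\mathsf U=\sum_ky_k^\top\eta_k$ is a sum of martingale differences, with conditional variances $v_k=y_k^\top\boldsymbol\Sigma y_k$. Since $\mathbb E\|\sum_{j<k}\eta_j\|^4\le CR^2|S|^2$, (S10) gives
$$\mathbb E(y_k^\top\eta_k)^4\le C\bar\varsigma^4/R^2.\tag{S13}$$
Separate the linear, diagonal and off-diagonal terms of $v_k$. By (S10),
$$\operatorname{Var}(v_k)\le C\{R\|\mathbf c\|^2\|\mathbf C\|^2+R\|\mathbf C\|^4|S|^2+R^2\|\mathbf C\|^4|S|\}\le C\bar\varsigma^4/R^3.\tag{S14}$$
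Hence $\sum_kv_k=v_L+v_Q+O_p(\bar\varsigma^2R^{-1/2})$.

**The standard error.** The fourth-moment bound for $\phi_l$ and (S9) give $V_0=v_M+O_p(\bar\varsigma^2/\log n)$.

As functions of the array $(\hat h_{jk})$, both $\sqrt{V_1}$ and $\sqrt{V_2}$ are seminorms that vanish on constant arrays. On the array $\mathsf a_j+\mathsf a_k+\mathsf b_{jk}+\varepsilon_{jk}$ they are $O_p(\bar\varsigma/\log n)$, by (S11) and the bound on $\varepsilon_{jk}$. It therefore suffices to evaluate $V_1$ and $V_2$ on $h^0$.

Put $\Upsilon_j=\eta_j^\top(\mathbf c+\mathbf C\sum_{k\ne j}\eta_k)$. Up to a term that does not depend on $j$,
$$2h^0_{j\cdot}/R=\Upsilon_j-\mathbf c^\top\eta_j/(R-1).$$
Since $\sum_j\Upsilon_j=O_p(\bar\varsigma)$, we get
$$V_1(h^0)=\sum_j\Upsilon_j^2+O_p(\bar\varsigma^2/R),\qquad\mathbb E\sum_j\Upsilon_j^2=v_L+2v_Q.$$

As in (S13), $\|\Upsilon_j\|_{L_4}\le C\bar\varsigma/\sqrt R$. Also $\|\eta_j^\top\mathbf C\eta_k\|_{L_4}\le C\bar\varsigma/R$ for $j\neq k$. Deleting this common term from $\Upsilon_j$ and $\Upsilon_k$ changes $\operatorname{Cov}(\Upsilon_j^2,\Upsilon_k^2)$ by $O(\bar\varsigma^4R^{-5/2})$. After the deletion, the two squares are conditionally independent given the other $\eta$'s. Their common conditional mean is distributed as $v_{R-1}$. By (S14),
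$$\operatorname{Var}\Big(\sum_j\Upsilon_j^2\Big)\le C\bar\varsigma^4R^{-1/2}.$$

In $\sqrt{V_2(h^0)}$, the linear terms and the centering contribute $O_p(\bar\varsigma/\sqrt R)$. Therefore
$$V_2(h^0)=\sum_{j<k}(\eta_j^\top\mathbf C\eta_k)^2+O_p(\bar\varsigma^2R^{-1/2}).$$
This sum has mean $v_Q$. Its variance is at most $C\bar\varsigma^4/R$, because only $O(R^3)$ pairs of summands share an index. Altogether,
$$\hat\varsigma^2=\varsigma^2+O_p(\bar\varsigma^2R^{-1/4}),\qquad\varsigma^2=\varsigma_0^2+v_M+v_L+v_Q.\tag{S15}$$
This completes the proof of (i).

**The normal limit.** Suppose that
$$B_n=o(\varsigma),\qquad\bar\varsigma=O(\varsigma\log\log n).\tag{S16}$$
Write $\varsigma_0\mathcal Z$ as a sum of $n$ independent identically distributed normal variables. Then $(\mathsf U+\mathsf M+\varsigma_0\mathcal Z)/\varsigma$ is a sum of martingale differences.

Since $R\ge\log n$, (S13) and (S14) show that their fourth moments sum to $o(1)$ and their conditional variances sum to $1+o_p(1)$. These two properties imply a standard normal limit (Hall and Heyde, 1980, Corollary 3.1). By (S12) and (S15), $\hat\varsigma/\varsigma\to1$ in probability, and the limit in (ii) holds conditionally on $\mathcal F$.

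It remains to check (S16) in the three cases.

*Case (a).* This is immediate from $\varsigma\ge\varsigma_0$.

*Case (b).* By (S2), the two assumed lower bounds persist at $\hat\theta$. Hence $\boldsymbol\Sigma\succeq c\mathbf I$ on $\mathbb R^S$, and the diagonal entries of $\mathbf C$ are at least $c/(Rm)$. It follows that
$$v_Q=\binom R2\operatorname{tr}\{(\mathbf C\boldsymbol\Sigma)^2\}\ge cR^2\|\mathbf C\|_F^2\ge cs/m^2\asymp\bar\varsigma^2 .$$

*Case (c).* Lemma 4 gives $\|\hat u-u^*\|\to0$ in probability. Also $n_l'/n_l\to1$, so $nv_M-\sigma_d^2\to0$ in probability. The numerator of $\mathbf c$ equals $(G-\mathbf H\hat u)_S+O(r)=O(\epsilon)$. Thus
$$v_L+v_Q\le C(\epsilon^2/m+|S|/m^2)=o(1/n).$$
Hence $\varsigma\asymp n^{-1/2}$, while $\bar\varsigma\le Cm^{-1/2}$. This gives (S16), and (S15) gives the claim about $n\hat\varsigma^2$. ∎

### S.5 Proof of Theorem 2

By (S4),
$$\nu_n(d)\le\nu_n(\Delta)+(d-\Delta)_+/\log n+B_n.\tag{S17}$$
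Whenever $d-\Delta\le Ct_n$, case (a) of Theorem 1 therefore applies, and
$$\hat T^{\rm LFC}=\hat Z+(d-\Delta)/\hat\varsigma,\qquad\hat Z\stackrel D\longrightarrow\mathcal N(0,1),\qquad\varsigma_0\le\hat\varsigma=O_p(t_n).$$

(i) Pass to a subsequence along which $(\Delta-d)/t_n$ is bounded or tends to infinity. In the first case the drift is nonpositive and is $O(\log\log n)=o(a_n)$. Then $\hat T^{\rm ada}=\hat T^{\rm LFC}\le\hat Z$ with probability tending to one. In the second case $\hat T^{\rm LFC}\to-\infty$ in probability. Outside an event of vanishing probability, rejection then requires $\hat T_c>z$.

(ii) If $\Delta-d=o(\varsigma_0)$, the drift vanishes and $\hat T^{\rm ada}=\hat Z+o_p(1)$. If $(\Delta-d)/(a_nt_n)\to\infty$, then $\hat T^{\rm ada}=\hat T_c$ with probability tending to one. Fixed values $d<\Delta$ are covered because $a_nt_n\to0$.

(iii) The drift is nonnegative, so the proxy is used with vanishing probability. In Section S.4 the normal limit holds conditionally on $\mathcal F$, and $\hat\varsigma/\varsigma\to1$ for an $\mathcal F$-measurable $\varsigma$. This gives the formula. The strict inequality follows from $\hat\varsigma=O_p(t_n)$.

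(iv) By Theorem 1(i) and (S17), both $\hat d+\varsigma_0\mathcal Z-d$ and $\hat\varsigma$ are $o_p(d-\Delta)$. ∎

### S.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We use the mixture method of Ingster, Tsybakov and Verzelen (2010). Put $k=\lfloor s/4\rfloor\ge2$. Under the null law $P$, both error variances equal one. The vector $\theta^{(1)}$ has its first $k$ entries equal to $2\tau$ and the others zero. The vector $\theta^{(0)}$ is obtained by adding $\sqrt\Delta$ to the first entry. Since $s\tau^2\le1$, this law belongs to $\mathcal G_n$, and it has $d=\Delta$.

It suffices to find a mixture of alternatives whose total variation distance from $P$ tends to zero. Note that $\delta_n\to0$. By passing to subsequences, we need to treat only three cases.

If $\delta_n=o(\sqrt{\Delta/n})$, replace $\sqrt\Delta$ by $\sqrt{\Delta+\delta_n}$. The Kullback–Leibler divergence is at most $n\delta_n^2/(8\Delta)\to0$.

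In the other two cases, add to $\theta^{(0)}$ a random vector $b$ with $b_1=0$ and $\|b\|^2=\delta_n$. Also lower the error variance of sample $0$ to $1-\delta_n$. Then $d=\Delta+\delta_n$.

Consider $X^{(0)}$ together with its residual under the null parameter. This vector is standard normal under $P$. Under the alternative, its covariance is $\mathbf I+\mathbf A_b$, where $\mathbf A_b$ has off-diagonal blocks $b,b^\top$ and zero diagonal blocks. For one observation, Gaussian integration shows that the $P$-inner product of two likelihood ratios is
$$\det(\mathbf I-\mathbf A_b\mathbf A_{b'})^{-1/2}=(1-b^\top b')^{-1}.$$
With $b'$ an independent copy of $b$, the chi-square divergence of the mixture from $P$ is thus at most $\mathbb E\exp(2n|b^\top b'|)-1$.

If $\delta_n=o(\sqrt s/n)$, let $b_2,\dots,b_k$ be independent signs multiplied by $\sqrt{\delta_n/(k-1)}\le\tau$, and let the other entries vanish. No coefficient is weak. The variable $nb^\top b'$ is sub-Gaussian with scale $n\delta_n/\sqrt{k-1}\to0$, so the divergence tends to zero.

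If $\delta_n\le w\log p/(20n)$, put $w'=\lceil w/2\rceil$. Let $b$ equal $\sqrt{\delta_n/w'}$ on a uniformly chosen $w'$-subset of $\{k+1,\dots,p\}$, and zero elsewhere. Condition 2 holds because $2k+w'\le s$. If $J$ is the size of the overlap of two such subsets, then
$$\mathbb E\exp(2n\,b^\top b')\le\mathbb E\,p^{J/5}\le\Big(1+\frac{w'p^{1/5}}{p-k}\Big)^{w'}\le\exp(2p^{-2/15})\to1.\qquad∎$$

*Proof of Corollary 1.* Take $m=\lfloor(n_0\wedge n_1)/60\rfloor$. For (i), choose $\varsigma_0=\sqrt{\delta_n\delta_n^*}\wedge(1/\log n)$. Then (2) holds and $t_n=o(\delta_n)$, so Theorem 2 applies.

Under (3), $B_n=o\{\nu_n(\Delta)\}$. We can then satisfy (2) with $\varsigma_0=o\{\nu_n(\Delta)\}$, and Theorem 2(iii)–(iv) gives (ii).

For the converse statements, apply Theorem 3 along subsequences. If $\delta_n=o(\delta_n^*)$, one of its two hypotheses holds along a further subsequence. If (3) fails, then along a subsequence $h(\sqrt{\Delta/n}+\sqrt s/n)\le w\log p/(20n)$ for some $h>0$. ∎

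### S.7 Remaining proofs

*Proof of Proposition 1.* Condition 1(ii) follows from the sub-Gaussian moments of the linear predictor and, for the logistic link, from Cauchy's estimates in a strip.

The Hessian of $L$ is block diagonal, with blocks $\mathbb E\{\dot g(X^\top\theta)XX^\top\}$. For a large constant $C'$, restricting to $|X^\top\theta|\le C'$ loses at most half of $\mathbb E(v^\top X)^2$. The blocks are therefore bounded below on every fixed ball, which gives (iii).

For (iv), put $b=\tilde\theta^{(0)}-\tilde\theta^{(1)}$. Then
$$\psi(x,\tilde\theta)=x^\top b\int_0^1\dot g\{x^\top(\tilde\theta^{(1)}+tb)\}\,dt.$$
Hence $\|\psi\|_{L_8}\le C\|b\|$ and $\int\psi\,x^\top b\,dF\ge c\|b\|^2$. The latter gives $\sqrt d\ge c\|b\|$, and (iv) follows.

For Condition 3, start at zero and use blocks of sizes $\lfloor N_T/2\rfloor,\dots,\lfloor N_1/2\rfloor$, whose total is at most $m$. On each block, take a gradient step with step size $\gamma$, estimating $\nabla L$ by medians of means. Soft-threshold all coordinates at $A\sqrt{\log\bar p/N_k}$, and project onto a fixed ball containing $\tilde\theta$.

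By the median bound in Lemma 2 and (S7), with probability tending to one, each step multiplies the error by at most $1-c$ and adds at most $Ck\sqrt{s\log\bar p/m}$. Summation gives the required rate. ∎

*Proof of Proposition 2.* The proof of Theorem 1(i) uses $\psi$ only through (S2). It uses $\sqrt d$ only as a bound, up to a constant, on $\|\psi(\cdot,\tilde\theta)\|_{L_8}$. It therefore applies, with $\sqrt d$ replaced by a constant, to the two functions that equal
$$y-g_l(x^\top\theta^{(l)})\pm f(x)$$
on sample $l$ and vanish on the other sample. Here $F$ is replaced by the mixture law of the sample label and the observation. Their squared norms $d_\pm$ are estimated with error $O_p(m^{-1/2}+B_n)$, and $\mu_l=(d_+-d_-)/(4\zeta_l)$. Under $H_0^{(l)}$, $\mu_l=0$. ∎

*Proof of Theorems 4 and 5.* Under $H_0$, $\mathbb P(\hat T^{\rm mod}>b_n)\to0$. Thus $\hat T^{\rm adam}=\hat T^{\rm ada}$ with probability tending to one, and Theorem 4 follows from Theorem 2.

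We always have $\hat T^{\rm adam}\ge\hat T^{\rm ada}$, and Theorem 2 does not assume correct specification. This proves Theorem 5(i). On the event $\hat T^{\rm mod}>b_n$, we have $\hat T^{\rm adam}>b_n>z$ for large $n$. Together with Proposition 2, this proves Theorem 5(ii). ∎
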